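# Shooting for Regularized Equilibria in Continuous-Time Mean Field Games with Finite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field games (MFGs) describe large populations of competing agents through one representative agent. For continuous time and finite state spaces, Eich, Fabian, Cui and Koeppl showed that entropy-regularized equilibria exist at every temperature, and that the Lipschitz constant of the map defining them tends to zero as the temperature grows. Existence proofs for such games usually construct a compact set of paths and apply Schauder's theorem. We give a simpler proof whose only unknown is one vector, the value function at time zero. From a guess for this vector we solve the coupled equations forward, and then the value equation backward. The value that comes back is a bounded continuous function of the guess, so Brouwer's theorem applies. The single lemma behind this argument also gives the Lipschitz bound in a few lines. Both results are proved under the original assumptions.

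## I. Introduction

Mean field games (MFGs) [1], [2] replace a game among many agents by a control problem for one agent, coupled to the distribution of the population. When agents follow continuous-time Markov chains on a finite state space, an equilibrium solves two ordinary differential equations (ODEs): a forward equation for the distribution and a backward Hamilton-Jacobi-Bellman (HJB) equation for the value function [3].

Eich, Fabian, Cui and Koeppl [4] carried regularized equilibria (RE) over from discrete time [5] to this setting. They state two theorems. A RE exists at every temperature $\alpha>0$, and the equilibrium map has a Lipschitz constant that tends to zero as $\alpha\to\infty$. Yan, Aydın and Başar [6] have since obtained horizon-independent contraction conditions for discounted games.

The general existence proofs that we know in continuous time work in infinite-dimensional spaces [3], [4], [7], [8]. The shortest are those of [3, Prop. 4] and [4]. They need a bound on the value function, continuity of the equilibrium map, and a uniform Lipschitz bound in time on its range. They then use the Arzelà-Ascoli theorem and Schauder's theorem (called Brouwer's in [3], but applied there to a set of paths). In discrete time Brouwer's theorem suffices, because paths are finite-dimensional [9].

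We obtain a finite-dimensional problem in continuous time by shooting, a classical method for boundary value problems (see, e.g., [10]). The closest use of it in MFGs is by Feng, Xiang and Zhou [11], who compute equilibria of potential games by optimizing over the initial value function. The set of initial values of equilibria is also studied in [8]. We do not know of an earlier existence proof for MFGs by the forward-then-backward map used below. Our contributions are:

- We prove existence of RE without regularity estimates in time, compactness in a function space, or Schauder's theorem;
- We derive the Lipschitz constant $C/\alpha$ from the same lemma, and supply a bound, uniform in $\alpha$, that the proof in [4] leaves out;
- We show that the existence theorem in turn yields Brouwer's theorem, so the one topological tool that remains cannot be avoided in general.

## II. MFGs in Continuous Time with Finite State Spaces

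This section recalls the model of [4], states the existence theorem, and defines the map that proves it. Proofs are given in the appendix.

*Notation: $\mathcal P(\mathcal X)$ is the set of probability row vectors on a finite set $\mathcal X$, and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the maximum norm in finite dimensions, and $\|y\|=\sup_{t\in[0,T]}|y_t|$ for paths. Using the $L_1$ norm on $\mathcal P(\mathcal X)$, as in [4], changes only constants. The letter $C$ denotes positive constants that may change from line to line. They depend only on the data $\mathcal X,\mathcal U,\Lambda,r,q,T$, and never on $\alpha$.*

### A. Mean Field Game

Fix finite sets $\mathcal X$ of states and $\mathcal U$ of actions, a horizon $T$, and an initial distribution $\mu_0\in\mathcal P(\mathcal X)$. Under action $u$ and population distribution $\nu$, an agent jumps from $x$ to $x'\ne x$ at rate $\Lambda(x,x',u,\nu)\ge0$. The diagonal entries are fixed by $\sum_{x'}\Lambda(x,x',u,\nu)=0$. The running reward is $r(x,u,\nu)$ and the terminal reward is $q(x)$.

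The set $\Pi$ of policies consists of the measurable maps $\pi\colon[0,T]\to\mathcal P(\mathcal U)^{\mathcal X}$. A decision rule $p\in\mathcal P(\mathcal U)^{\mathcal X}$ gives the rate matrix
$$A(\nu,p)(x,x')=\sum_u p(u\mid x)\,\Lambda(x,x',u,\nu).$$
The mean field $\mu=\Gamma_{\mathcal M}(\pi)$ of a policy is the solution, started at $\mu_0$, of the master equation
$$\dot\mu_t=\mu_tA(\mu_t,\pi_t).\tag{1}$$

### B. Equilibria in continuous-time finite-state MFGs

*a) Regularized equilibria.* For $w\in\mathbb R^{\mathcal X}$, define the action values
$$Q(\nu,w)(x,u)=r(x,u,\nu)+\sum_{x'}\Lambda(x,x',u,\nu)\,w(x').$$
At temperature $\alpha>0$, the soft value function $V^\mu$ against a mean field $\mu$ solves the HJB equation
$$-\dot V^\mu_t(x)=\alpha\log\sum_u e^{Q(\mu_t,V^\mu_t)(x,u)/\alpha},\qquad V^\mu_T=q.\tag{2}$$
Put $\Gamma_Q(\mu)_t=Q(\mu_t,V^\mu_t)$. Let $\Gamma_\Pi$ apply, at each time, the softmax
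$$\sigma(z)(u\mid x)=\frac{e^{z(x,u)/\alpha}}{\sum_{u'}e^{z(x,u')/\alpha}},\qquad z\in\mathbb R^{\mathcal X\times\mathcal U}.$$

**Definition 1 (RE).** A RE is a fixed point of $\Gamma=\Gamma_\Pi\circ\Gamma_Q\circ\Gamma_{\mathcal M}\colon\Pi\to\Pi$.

**Assumption 1.** Both $\Lambda$ and $r$ are Lipschitz in $\nu\in\mathcal P(\mathcal X)$.

**Theorem 1** ([4, Thm. 1]). *If Assm. 1 holds, then the game has a RE at every temperature $\alpha>0$.*

*b) The shooting map.* We first center the value function by setting
$$W^\mu_t=V^\mu_t-\alpha(T-t)\log|\mathcal U|.$$
This amounts to measuring entropy relative to the uniform policy, as in [5]. The rows of $\Lambda$ sum to zero, so the shift does not affect $Q$. Hence $\Gamma_Q(\mu)_t=Q(\mu_t,W^\mu_t)$, and (2) is equivalent to
$$\dot W^\mu_t=-h\big(Q(\mu_t,W^\mu_t)\big),\qquad W^\mu_T=q,\tag{3}$$
where
$$h(z)(x)=\alpha\log\Big(\frac1{|\mathcal U|}\sum_u e^{z(x,u)/\alpha}\Big).$$

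**Definition 2 (Shooting map).** For $v\in\mathbb R^{\mathcal X}$, let $(\mu^v,w^v,\pi^v)$ solve the initial value problem
$$\dot\mu_t=\mu_tA(\mu_t,\pi_t),\qquad \dot w_t=-h\big(Q(\mu_t,w_t)\big),\qquad \pi_t=\sigma\big(Q(\mu_t,w_t)\big),\tag{4}$$
started at $\mu_0$ and $w_0=v$. Then solve (3) backward along $\mu^v$, and set
$$\Phi(v)=W^{\mu^v}_0\in\mathbb R^{\mathcal X}.$$

However large the guess $v$ is, $\Phi(v)$ is a true value against some mean field, so $\Phi$ is bounded. At a fixed point of $\Phi$, the forward and backward value functions agree at time zero and therefore at all times. These two observations drive the proof of Theorem 1.

## III. Learning Regularized Equilibria

Fixed-point iteration (FPI) computes $\pi^{k+1}=\Gamma(\pi^k)$ from an initial policy $\pi^0$. Its convergence at high temperatures rests on the second theorem of [4].

**Theorem 2** ([4, Thm. 2]). *If Assm. 1 holds, then for all $\alpha>0$ and $\pi,\pi'\in\Pi$,*
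$$\|\Gamma(\pi)-\Gamma(\pi')\|\le L_\alpha\|\pi-\pi'\|,\qquad L_\alpha=C/\alpha.$$

**Corollary 1.** *For all sufficiently large $\alpha$, the RE is unique and FPI converges to it from every initial policy.*

As in [4]–[6], we estimate the three factors of $\Gamma$ in turn. The work on $\Gamma_Q$ is already done by the lemma used for Theorem 1. The mean value computation in [4] and the softmax lemma that it imports from [5] are both replaced by one known fact: $h$ is nonexpansive [12], because it preserves order and commutes with adding constants [13].

The centering matters here. When the rates depend on the mean field, a difference of action values contains the term $(\Lambda(\nu)-\Lambda(\nu'))V^\mu_t$. The estimates in [4] omit its dependence on $V^\mu_t$. Since $V^\mu_0$ grows like $\alpha T\log|\mathcal U|$, bounding this term through $|V^\mu_t|$ would cancel the factor $1/\alpha$. In contrast, $W^\mu$ is bounded uniformly in $\alpha$. The span seminorm used in [6] is another way to discard additive constants.

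## IV. Examples

Two families of games show how much topology Theorem 1 requires. Neither is used in the proofs of the theorems.

First, let $\mathcal X=\{1,2\}$, as in the Left-Right and SIS games of [4]. Adding a constant vector to $v$ shifts $w^v$ and leaves $\mu^v$ and $\Phi(v)$ unchanged. The function $s\mapsto\Phi(s,0)(1)-\Phi(s,0)(2)$ is bounded and continuous, so it has a fixed point $s$ by the intermediate value theorem. Then $v=\Phi(s,0)$ differs from $(s,0)$ by a constant vector, and hence $\Phi(v)=v$. For two states, the intermediate value theorem can thus replace Brouwer's.

Second, games with more states can encode arbitrary fixed-point problems. A related hardness result in discrete time appears in [14].

**Proposition 1.** *Let $f\colon\mathcal P([n])\to\mathcal P([n])$ be Lipschitz with positive components, and let $T\ge1$. Every RE of the game in Appendix B gives a point $m\in\mathcal P([n])$ with $|f(m)-m|=O(1/T)$, where the implied constant depends only on $f$.*

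Letting $T\to\infty$ gives a fixed point of $f$. Every continuous self-map of the simplex is a uniform limit of such maps, so it also has a fixed point. Any proof of Theorem 1 therefore yields a proof of Brouwer's theorem.

## V. Conclusion and Discussion

Both theorems of [4] follow from one lemma on the centered HJB equation. Existence needs in addition Brouwer's theorem in $\mathbb R^{\mathcal X}$, and the Lipschitz bound needs one more use of Grönwall's inequality. The shooting argument relies on the softmax being single-valued and Lipschitz, so it does not apply directly to unregularized Nash equilibria. Forward integration of the HJB equation can be ill-conditioned over long horizons, and we make no claim about $\Phi$ as a numerical method.

## Appendix

### A. Proofs

The theorems use three textbook facts; see [15, Ch. I] for the first two.

- **Well-posedness.** Let $F(t,y)$ be measurable in $t\in[0,T]$. Suppose that, uniformly in $t$, it is locally Lipschitz and of at most linear growth in $y\in\mathbb R^n$. Then $\dot y_t=F(t,y_t)$ has exactly one absolutely continuous solution on $[0,T]$ with a prescribed value at a given time. The solution depends continuously on that value in the norm $\|\cdot\|$.
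- **Grönwall.** If $y$ is absolutely continuous and $|\dot y_t|\le K(|y_t|+\varepsilon)$ a.e., with $K,\varepsilon\ge0$, then $\|y\|\le e^{KT}(|y_s|+\varepsilon)$ for every $s\in[0,T]$.
- **Brouwer.** A continuous map from a closed ball of $\mathbb R^n$ to itself has a fixed point.

*a) Elementary bounds.* Extend $\Lambda$ and $r$ to all $\nu\in\mathbb R^{\mathcal X}$ by composing them with the Euclidean projection onto $\mathcal P(\mathcal X)$. The extensions are bounded and Lipschitz, so
$$\begin{aligned}|Q(\nu,w)|&\le C(1+|w|),\\ |Q(\nu,w)-Q(\nu',w')|&\le C|w-w'|+C(1+|w|)\,|\nu-\nu'|.\end{aligned}\tag{5}$$
The entrywise inequality $z\le z'+|z-z'|$ gives $h(z)\le h(z')+|z-z'|$. Thus
$$|h(z)-h(z')|\le|z-z'|,\qquad h(0)=0.\tag{6}$$
It follows that $\log\sigma(z)(u\mid x)=\big(z(x,u)-h(z)(x)\big)/\alpha-\log|\mathcal U|$ is $2/\alpha$-Lipschitz in $z$. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$,
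$$|\sigma(z)-\sigma(z')|\le\tfrac2\alpha\,|z-z'|.\tag{7}$$

By these bounds, and because $A$ is bounded and Lipschitz, equations (1), (3) and (4) are well posed.

A solution of (1) stays in $\mathcal P(\mathcal X)$, so the extension has no effect on it. Indeed, it solves $\dot\mu_t=\mu_tA_t$ with bounded rate matrices $A_t$. Their zero row sums conserve mass. For large $c$, the path $e^{ct}\mu_t$ solves a linear equation with nonnegative matrices $A_t+cI$, so it is nonnegative by Picard iteration.

*b) The lemma and the theorems.*

**Lemma 1.** *For all mean fields $\mu,\mu'$, we have $\|W^\mu\|\le C$ and $\|W^\mu-W^{\mu'}\|\le C\|\mu-\mu'\|$.*

*Proof of Lemma 1:* By (5) and (6), $|\dot W^\mu_t|\le C(|W^\mu_t|+1)$. As $W^\mu_T=q$, Grönwall gives the first bound. With that bound, (5) and (6) show that $y=W^\mu-W^{\mu'}$ satisfies $|\dot y_t|\le C(|y_t|+\|\mu-\mu'\|)$. As $y_T=0$, Grönwall gives the second. $\square$

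*Proof of Theorem 1:* The first equation in (4) says that $\mu^v=\Gamma_{\mathcal M}(\pi^v)$, and $v\mapsto\mu^v$ is continuous by well-posedness. By Lemma 1, $\Phi$ is continuous and maps all of $\mathbb R^{\mathcal X}$ into a closed ball. Brouwer's theorem gives $v$ with $\Phi(v)=v$.

For this $v$, the paths $w^v$ and $W^{\mu^v}$ both solve $\dot y_t=-h(Q(\mu^v_t,y_t))$ with $y_0=v$. They therefore coincide, and
$$\pi^v_t=\sigma\big(Q(\mu^v_t,W^{\mu^v}_t)\big)=\Gamma_\Pi\big(\Gamma_Q(\mu^v)\big)_t=\Gamma(\pi^v)_t$$
for all $t$. So $\pi^v$ is a RE. $\square$

*Proof of Theorem 2:* Let $\mu=\Gamma_{\mathcal M}(\pi)$ and $\mu'=\Gamma_{\mathcal M}(\pi')$. On $\mathcal P(\mathcal X)\times\mathcal P(\mathcal U)^{\mathcal X}$, each entry of $\nu A(\nu,p)$ is a sum of products of bounded Lipschitz functions. Hence
$$|\dot\mu_t-\dot\mu'_t|\le C\big(|\mu_t-\mu'_t|+\|\pi-\pi'\|\big)\quad\text{a.e.}$$
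As $\mu_0=\mu'_0$, Grönwall gives $\|\mu-\mu'\|\le C\|\pi-\pi'\|$. Using (7), and then (5) with Lemma 1, we obtain
$$\|\Gamma(\pi)-\Gamma(\pi')\|\le\frac2\alpha\big\|Q(\mu,W^\mu)-Q(\mu',W^{\mu'})\big\|\le\frac C\alpha\|\mu-\mu'\|\le\frac C\alpha\|\pi-\pi'\|.\qquad\square$$

*Proof of Corollary 1:* Uniform limits of policies are policies, so $\Pi$ is complete. Once $L_\alpha<1$, Banach's contraction principle applies. $\square$

### B. System description for Proposition 1

Take $\mathcal X=\{0\}\cup[n]$, $\mathcal U=[n]$, $\mu_0(0)=1$, $q=0$ and $\alpha=T$. In state $0$, action $u$ causes a jump to state $u$ at rate $1$, and the reward is zero. Each state $i\in[n]$ is absorbing, with reward
$$r(i,u,\nu)=\log f_i(\bar\nu),\qquad\text{where }\bar\nu(j)=\nu(j)+\nu(0)/n\text{ for }j\in[n].$$
By compactness, $f$ has components bounded away from zero, so Assm. 1 holds.

*Proof of Proposition 1:* Let $\pi$ be a RE with mean field $\mu$, and put $m=\bar\mu_T$. By (1), $\mu_t(0)=e^{-t}$ and $\dot\mu_t(i)=e^{-t}\pi_t(i\mid0)$, so $|\bar\mu_s-m|\le e^{-s}$. By (3), for $i\in[n]$,
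$$W^\mu_t(i)=\int_t^T\log f_i(\bar\mu_s)\,\mathrm ds=T\log f_i(m)+O(1+t).$$
The action values in state $0$ are $W^\mu_t(u)-W^\mu_t(0)$, and the softmax ignores the second term. At temperature $T$, the softmax of $T\log f(m)$ is $f(m)$. Hence (7) gives $\pi_t(\cdot\mid0)=f(m)+O((1+t)/T)$, and
$$m(i)=\int_0^Te^{-t}\pi_t(i\mid0)\,\mathrm dt+\frac{e^{-T}}n=f_i(m)+O(1/T).\qquad\square$$
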